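# Nonexpansive resolvents and the Douglas–Rachford algorithm in geodesic spaces with negative curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolvent of a convex function on a geodesic space depends on a perturbation function $\varphi$ of the distance. Among smooth strictly convex $\varphi$, we show that all resolvents on all complete CAT($-1$) spaces are nonexpansive exactly when $|\varphi''/\varphi'-\coth|\le1$. This covers the resolvent of Kajimura and Kimura. On real hyperbolic spaces of dimension at least two, all reflected resolvents are nonexpansive exactly when $\varphi$ is a multiple of $\log\cosh$. With this choice we analyze the Douglas–Rachford algorithm on real hyperbolic space of any dimension, for every step size $\lambda>0$ and any two proper lower semicontinuous convex functions $f,g$ that are bounded below. Its shadow sequences are bounded if and only if $g(y)+f(z)+d(y,z)/\lambda$ has a minimizer, and they then $\Delta$-converge to one. The limit minimizes $f+g$ if that problem has a Lagrange multiplier of norm less than $1/\lambda$.

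*Keywords:* CAT($-1$) space; resolvent; nonexpansive mapping; Douglas–Rachford algorithm; hyperbolic space.
*2020 MSC:* 47H09, 52A41, 53C23, 90C25.

## 1. Introduction

Proximal methods minimize convex functions by iterating their resolvents. On a curved space, one must first decide what the resolvent should be.

Let $X$ be a complete CAT(0) space and $f\colon X\to\,]-\infty,\infty]$ a proper lower semicontinuous convex function. For a perturbation function $\varphi$, put
$$J^\varphi_fx=\operatorname*{argmin}_{y\in X}\{f(y)+\varphi(d(y,x))\}.$$
For $\varphi(t)=t^2$, this mapping is nonexpansive by results of Jost and Mayer (see [3]), and Bačák [1] proved $\Delta$-convergence of the proximal point algorithm. Kajimura and Kimura adapted $\varphi$ to negative curvature and obtained the following result.

**Theorem 1.1** (Kajimura and Kimura [12]). *Let $X$ be a complete* CAT($-1$) *space and $\varphi(t)=\tanh t\sinh t$. If $f$ has a minimizer, $\lambda_n>0$ and $\sum_n\lambda_n=\infty$, then every sequence with $x_{n+1}=J^\varphi_{\lambda_nf}x_n$ is $\Delta$-convergent to a minimizer of $f$.*

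Several other perturbation functions have been proposed; see [11, 13]. The proof of Theorem 1.1 uses quasi-nonexpansiveness and an inequality called firm hyperbolic vicinality. It leaves open whether the resolvent is nonexpansive, and whether any $\varphi$ is better suited to negative curvature than $t^2$.

The second question becomes decisive when one wants to minimize $f+g$ using the two resolvents separately. In Hilbert spaces, the standard method is the Douglas–Rachford algorithm.

**Theorem 1.2** (Lions and Mercier [14], Svaiter [18]). *Let $f,g$ be proper lower semicontinuous convex functions on a Hilbert space such that $\partial f+\partial g$ has a zero. Let $\varphi(t)=t^2/2$, $\lambda>0$ and $R_f=2J_f^\varphi-I$. If $x_{n+1}=\frac12(x_n+R_{\lambda f}R_{\lambda g}x_n)$, then $\{J^\varphi_{\lambda g}x_n\}$ converges weakly to a minimizer of $f+g$.*

This theorem rests on the nonexpansiveness of the reflection $R_f$, which goes back to Minty [15]. Fernández-León and Nicolae [8] proved this property for indicator functions in spaces of constant curvature. Bergmann, Persch and Steidl [5] proved it for certain distance-like functions on symmetric Hadamard manifolds, and pointed out that it fails for general convex functions. The convergence theorems for the algorithm on curved spaces that we know of either treat such special functions or assume nonexpansiveness. The splitting methods of [2, 17] apply in Hadamard spaces, but their step sizes tend to zero.

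In this paper, we show that the obstruction in hyperbolic space comes from the choice of $\varphi$. For the class of perturbation functions defined in Section 2, we prove the following.

- All resolvents on all complete CAT($-1$) spaces are nonexpansive if and only if
$$\left|\frac{\varphi''(t)}{\varphi'(t)}-\coth t\right|\le1\qquad(t>0).\tag{1}$$
In particular, the resolvent in Theorem 1.1 is nonexpansive.
- On a Hadamard manifold of dimension at least two, all reflected resolvents are nonexpansive if and only if the curvature is a constant $-k^2$ and $\varphi(t)$ is a multiple of $\log\cosh kt$ (of $t^2$ if $k=0$).
- With $\varphi=\log\cosh$, the analogue of Theorem 1.2 holds in real hyperbolic space for all proper lower semicontinuous convex $f,g$ that are bounded below, provided that a Lagrange multiplier has norm less than $1/\lambda$. For arbitrary $\lambda$, and with no constraint qualification, the algorithm solves the penalized problem $\min\{g(y)+f(z)+d(y,z)/\lambda\}$ whenever that problem has a solution. If the governing sequence $\{x_n\}$ is unbounded, this convergence is strong, even in infinite dimension.

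The last result concerns real hyperbolic space only, and not general CAT($-1$) spaces or products. For inconsistent feasibility problems in Hilbert spaces, compare Bauschke and Moursi [4]; for the failure of strong convergence there, see [7].

The function $\log\cosh$ is the hyperbolic counterpart of the perturbation $-\log\cos$ of [11], and we claim no novelty for the function itself. The identity behind Theorem 3.3 is Minty's computation in a Lorentzian form. It is also the identity behind Pogorelov's averaging construction in rigidity theory [10, 16]. Our use of invariant horoballs follows Wolff–Denjoy theory [9].

Section 2 fixes the notation. Section 3 characterizes the nonexpansive resolvents and reflections. Section 4 treats the Douglas–Rachford algorithm.

## 2. Preliminaries

We refer to [3, 6] for CAT($\kappa$) spaces. We write $\frac12x\oplus\frac12y$ for the midpoint of $x$ and $y$, and $\mathcal F(T)$ for the fixed point set of $T$. A bounded sequence $\{x_n\}$ is $\Delta$-convergent to $x$ if, for every subsequence $\{x_{n_i}\}$, the point $x$ is the unique minimizer of $\limsup_i d(\cdot,x_{n_i})$.

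**Lemma 2.1** ([6, Chapter II.1]). *Let $X$ be a complete* CAT($-1$) *space.*

(i) *If $c\colon[0,D]\to X$ is a unit speed geodesic, $x\in X$ and $0\le t\le D$, then*
$$\cosh d(x,c(t))\sinh D\le\cosh d(x,c(0))\sinh(D-t)+\cosh d(x,c(D))\sinh t.$$

(ii) *For any four cyclically ordered points of $X$, there are four points of $\mathbb H^2$ with the same four side lengths and with both diagonals at least as long.*

**Lemma 2.2** (see [3, 6]). *Let $X$ be a complete* CAT(0) *space. Then $d$ is convex on $X\times X$. A lower semicontinuous convex function with a bounded minimizing sequence attains its infimum. A nonexpansive self-mapping with a bounded orbit has a fixed point.*

A *perturbation function* is a function $\varphi\in C^1([0,\infty[)\cap C^2(]0,\infty[)$ with $\varphi(0)=\varphi'(0)=0$ and $\varphi''>0$ on $]0,\infty[$. Let $\Gamma(X)$ be the set of proper lower semicontinuous convex functions on $X$ that are bounded below. For $f\in\Gamma(X)$, the function $f+\varphi(d(\cdot,x))$ is coercive and strictly convex on its domain, so $J^\varphi_f$ is well defined and single valued.

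Let $X$ be a Hadamard manifold, or the space $\mathbb H$ defined below. The *reflected resolvent* $R^\varphi_f$ is defined by requiring $J^\varphi_fx$ to be the midpoint of $x$ and $R^\varphi_fx$. For $y\in\operatorname{dom}f$, the subdifferential is
$$\partial f(y)=\{v\in T_yX\mid f(z)\ge f(y)+\langle v,\log_yz\rangle\text{ for all }z\in X\}.$$
Let $h$ be convex and differentiable at $y$. By restricting to geodesics issuing from $y$, we see that
$$y\in\operatorname{argmin}(f+h)\iff-\nabla h(y)\in\partial f(y).\tag{2}$$

Let $E\ne\{0\}$ be a real Hilbert space and $V=\mathbb R\times E$. For $x=(x_0,\hat x)$ and $y=(y_0,\hat y)$, put
$$\langle x,y\rangle=-x_0y_0+(\hat x\mid\hat y),\qquad B(x,y)=-\langle x,y\rangle.$$
Real hyperbolic space is $\mathbb H=\{x\in V\mid B(x,x)=1,\ x_0>0\}$, with $\cosh d(x,y)=B(x,y)$. It is a complete CAT($-1$) space. Its bounded subsets are bounded in the Hilbert norm of $V$, and on them $d$ and the norm are uniformly equivalent.

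The tangent space $T_y\mathbb H$ is the $\langle\cdot,\cdot\rangle$-orthogonal complement of $y$, with norm $|v|=\langle v,v\rangle^{1/2}$. The mapping $\log_y\colon\mathbb H\to T_y\mathbb H$ is nonexpansive. For $D=d(y,z)>0$, we have
$$\log_yz=\frac D{\sinh D}(z-y\cosh D),\qquad\frac12y\oplus\frac12z=\frac{y+z}{2\cosh(D/2)}.\tag{3}$$

For a unit speed geodesic line $\gamma$, put $\xi=\gamma(0)+\gamma'(0)$ and $\eta=\gamma(0)-\gamma'(0)$. These are null vectors with $B(\xi,\eta)=2$, and
$$\gamma(t)+\gamma'(t)=e^t\xi,\qquad\gamma(t)-\gamma'(t)=e^{-t}\eta.\tag{4}$$
The Busemann functions $h_\xi=\log B(\cdot,\xi)$ and $h_\eta=\log B(\cdot,\eta)$ are convex, differentiable and 1-Lipschitz. At $\gamma(t)$, their values are $-t$ and $t$, and their gradients are $-\gamma'(t)$ and $\gamma'(t)$, respectively.

**Lemma 2.3.** *Let $y_n,y\in\mathbb H$ and $\rho>0$, and let $\{\rho_n\}$ lie in a compact subset of $]0,\infty[$. If $\rho_ny_n\rightharpoonup\rho y$ weakly in $V$, then $\{y_n\}$ is $\Delta$-convergent to $y$.*

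*Proof.* Along any subsequence, $\limsup B(y_n,z)=\rho B(y,z)\limsup\rho_n^{-1}$. This is minimal only at $z=y$. □

## 3. Fundamental properties of the resolvents and their reflections

We begin with general CAT($-1$) spaces.

**Theorem 3.1.** *Let $X$ be a complete* CAT($-1$) *space, $f$ a proper convex function on $X$, and $\varphi$ a perturbation function satisfying* (1). *If $y_i$ minimizes $f+\varphi(d(\cdot,x_i))$ for $i=1,2$, then $d(y_1,y_2)\le d(x_1,x_2)$.*

*Proof.* Put $\omega(t)=\varphi'(t)/\sinh t$. Condition (1) says that $\log\omega$ is 1-Lipschitz. In particular, $\omega$ extends continuously to $0$ with $\omega(0)>0$.

Let $D=d(y_1,y_2)$ and $r_i=d(x_i,y_i)$. We may assume that $D>0$ and $r_1\ge r_2$. Set
$$A_1=\frac{\cosh r_1\cosh D-\cosh d(x_1,y_2)}{\sinh D},\qquad A_2=\frac{\cosh r_2\cosh D-\cosh d(x_2,y_1)}{\sinh D}.$$
The triangle inequality gives $|A_i|\le\sinh r_i$.

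Let $c$ be the unit speed geodesic from $y_1$ to $y_2$. By Lemma 2.1(i), we have $\cosh d(x_1,c(t))\le\cosh r_1\cosh t-A_1\sinh t$. Hence
$$\varphi(d(x_1,c(t)))\le\varphi(r_1)-\omega(r_1)A_1t+o(t)\qquad(t\downarrow0).$$
This also holds if $r_1=0$, because then $A_1=0$ and $\varphi(t)=o(t)$. The minimality of $y_1$ and the convexity of $f$ now give $f(y_2)-f(y_1)\ge D\omega(r_1)A_1$. Adding the symmetric inequality, we obtain
$$\omega(r_1)A_1+\omega(r_2)A_2\le0.$$
With $\tau=r_1-r_2$, it follows that
$$\begin{aligned}A_1+A_2&\le\Big(1-\frac{\omega(r_2)}{\omega(r_1)}\Big)A_2\le(e^\tau-1)\sinh r_2\\&\le(\cosh\tau-1)\cosh r_2+\sinh\tau\sinh r_2=\cosh r_1-\cosh r_2.\end{aligned}\tag{5}$$

Apply Lemma 2.1(ii) to $x_1,y_1,y_2,x_2$, obtaining $\bar x_1,\bar y_1,\bar y_2,\bar x_2\in\mathbb H^2$. The corresponding numbers satisfy $\bar A_i\le A_i$, so (5) yields
$$\cosh r_2+\bar A_2\le\cosh r_1-\bar A_1.$$
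Let $\gamma$ be the geodesic line with $\gamma(0)=\bar y_1$ and $\gamma(D)=\bar y_2$. Since $\gamma(D)=\gamma(0)\cosh D+\gamma'(0)\sinh D$, we have $\bar A_1=\langle\bar x_1,\gamma'(0)\rangle$. Likewise, $\bar A_2=-\langle\bar x_2,\gamma'(D)\rangle$. By (4), the last inequality reads $e^DB(\bar x_2,\xi)\le B(\bar x_1,\xi)$. Therefore
$$D\le h_\xi(\bar x_1)-h_\xi(\bar x_2)\le d(\bar x_1,\bar x_2)=d(x_1,x_2).\qquad\square$$

**Corollary 3.2.** *On every complete* CAT($-1$) *space, the resolvents defined by $\tanh t\sinh t$, $\cosh t-1$ and $\log\cosh t$ are nonexpansive wherever they are defined.*

*Proof.* The corresponding functions $\omega$ are $1+\cosh^{-2}t$, $1$ and $1/\cosh t$. The absolute values of their logarithmic derivatives are $2\tanh t/(1+\cosh^2t)$, $0$ and $\tanh t$, all of which are at most $1$. □

On $\mathbb H$, we write $J_f$ and $R_f$ for the resolvent and reflection defined by $\varphi=\log\cosh$.

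**Theorem 3.3.** *Let $f\in\Gamma(\mathbb H)$ and $x,y\in\mathbb H$. Put $v=x/B(x,y)-y\in T_y\mathbb H$. Then $|v|<1$, and $y=J_fx$ if and only if $v\in\partial f(y)$. In this case,*
$$x=\frac{y+v}{\sqrt{1-|v|^2}},\qquad R_fx=\frac{y-v}{\sqrt{1-|v|^2}}.\tag{6}$$
*Moreover, for every $\tilde y\in\operatorname{dom}f$ and $\tilde v\in\partial f(\tilde y)$,*
$$B(R_fx,\tilde y-\tilde v)\le B(x,\tilde y+\tilde v).\tag{7}$$
*In particular, $R_f$ is nonexpansive.*

*Proof.* We have $\langle v,y\rangle=0$ and $|v|^2=1-B(x,y)^{-2}$. The gradient of $\log B(\cdot,x)$ at $y$ is $-v$. Hence the equivalence follows from (2), and (6) follows from (3).

Let $y=J_fx$. Adding the two subgradient inequalities between $y$ and $\tilde y$ and using (3), we get $\langle v,\tilde y\rangle+\langle\tilde v,y\rangle\le0$. Thus
$$B(y+v,\tilde y+\tilde v)-B(y-v,\tilde y-\tilde v)=-2(\langle v,\tilde y\rangle+\langle\tilde v,y\rangle)\ge0,$$
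which proves (7). Finally, let $(\tilde y,\tilde v)$ be the pair associated with another point $\tilde x$. Dividing (7) by $\sqrt{1-|\tilde v|^2}$ gives $\cosh d(R_fx,R_f\tilde x)\le\cosh d(x,\tilde x)$. □

To prove the converses, we test the resolvents on functions whose domain is a geodesic segment.

**Lemma 3.4.** *Let $M$ be a Hadamard manifold, $\varphi$ a perturbation function and $\chi=\varphi'/\varphi''$. Let $Y$ be a normal Jacobi field along a unit speed geodesic $c$, and let $r>0$.*

(i) *If $J^\varphi_f$ is nonexpansive for every $f\in\Gamma(M)$, then*
$$|Y(r)|^2-|Y(0)|^2\ge2\chi(r)\langle Y(0),Y'(0)\rangle.$$

(ii) *If $R^\varphi_f$ is nonexpansive for every $f\in\Gamma(M)$, then*
$$|Y(r)|^2-|Y(-r)|^2=4\chi(r)\langle Y(0),Y'(0)\rangle.$$

*Proof.* Put $\nu=c'(0)$ and
$$\beta=-\chi(r)\langle Y(0),Y'(0)\rangle,\qquad W=\nu+Y(0),\qquad U=\beta\varphi''(r)\nu+\varphi'(r)Y'(0).$$
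Then $\langle U,W\rangle=0$. Let $y(s)=\exp_{c(0)}(sW)$, and let $v(s)$ be the parallel transport of $\varphi'(r)\nu+sU$ along this geodesic. We have $\langle v(s),y'(s)\rangle=\varphi'(r)$ for all $s$.

Define $f_\pm(y(s))=\pm\varphi'(r)s$ for $|s|\le1$, and $f_\pm=\infty$ elsewhere. Then $f_\pm\in\Gamma(M)$ and $\pm v(s)\in\partial f_\pm(y(s))$.

For small $s$, write $v(s)=\varphi'(\rho(s))\nu(s)$ with $|\nu(s)|=1$. Then $\rho(0)=r$ and $\rho'(0)=\beta$, and the covariant derivative of $\nu(s)$ at $0$ is $Y'(0)$. Set $x_\pm(s)=\exp_{y(s)}(\pm\rho(s)\nu(s))$. By (2),
$$J^\varphi_{f_\pm}x_\pm(s)=y(s),\qquad R^\varphi_{f_\pm}x_\pm(s)=x_\mp(s).$$
Differentiating this variation through geodesics gives
$$x_\pm'(0)=(1\pm\beta)c'(\pm r)+Y(\pm r).$$

Under the assumption of (i), we have $|W|\le|x_+'(0)|$, that is,
$$1+|Y(0)|^2\le(1+\beta)^2+|Y(r)|^2.$$
Replace $Y$ by $\varepsilon Y$, subtract $1$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. This proves (i). Under the assumption of (ii), using both $f_+$ and $f_-$ gives $|x_+'(0)|=|x_-'(0)|$, which is (ii). □

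**Theorem 3.5.** *Let $\varphi$ be a perturbation function and $M$ a Hadamard manifold of dimension at least two.*

(i) *If $J^\varphi_f$ is nonexpansive for every $f\in\Gamma(\mathbb H^2)$, then* (1) *holds.*

(ii) *Let $\varphi(t)=\frac12(e^{2t}-1)-t$. Then $J^\varphi_f$ is nonexpansive for every $f\in\Gamma(M)$ if and only if all sectional curvatures of $M$ are at most $-1$.*

(iii) *$R^\varphi_f$ is nonexpansive for every $f\in\Gamma(M)$ if and only if $M$ has constant curvature $-k^2$ and $\varphi(t)$ is a positive multiple of $\log\cosh kt$ (of $t^2$ if $k=0$).*

*Proof.* Let $e$ be a parallel unit normal field along $c$.

We first show (i). Applying Lemma 3.4(i) to $Y(t)=(\cosh t+m\sinh t)e(t)$, we get
$$m^2\sinh^2r+2m(\sinh r\cosh r-\chi(r))+\sinh^2r\ge0\qquad(m\in\mathbb R).$$
Hence $e^{-r}\sinh r\le\chi(r)\le e^r\sinh r$, which is (1).

We next show (ii). Here $\varphi''/\varphi'=\coth+1$, so sufficiency follows from Theorem 3.1. For necessity, take $Y(0)=e(0)$ and $Y'(0)=-e(0)$. Let $K$ be the sectional curvature of the plane spanned by $c'(0)$ and $e(0)$. Then
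$$|Y(r)|^2-1=-2r+(1-K)r^2+O(r^3),\qquad\chi(r)=r-r^2+O(r^3).$$
Lemma 3.4(i) gives $1-K\ge2$.

We finally show (iii). Sufficiency is classical if $k=0$, and follows from Theorem 3.3 by rescaling if $k>0$. For necessity, write the Jacobi equation as $Y''=-\mathcal RY$. If $Y(0)\perp Y'(0)$, then $|Y|^2$ is even by Lemma 3.4(ii). Its third derivative at $0$ therefore vanishes:
$$2\langle\mathcal R'(0)Y(0),Y(0)\rangle+8\langle\mathcal R(0)Y(0),Y'(0)\rangle=0.$$
Taking $Y'(0)=0$ shows that $\mathcal R'(0)=0$. It then follows that $\mathcal R(0)$ is a scalar on $c'(0)^\perp$.

Since $c$ is arbitrary, any two tangent planes sharing a line have the same curvature. Hence the sectional curvature depends only on the point. It is constant along every geodesic because $\mathcal R'=0$, so it equals a constant $-k^2$.

If $k>0$, apply Lemma 3.4(ii) to $Y(t)=(\cosh kt+k^{-1}\sinh kt)e(t)$. We obtain $\chi(r)=k^{-1}\sinh kr\cosh kr$, so $\varphi'(r)$ is a multiple of $\tanh kr$. If $k=0$, the field $(1+t)e(t)$ gives $\chi(r)=r$. □

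The freedom in (1) is due to the curvature. In the Euclidean plane, Lemma 3.4(i) applied to the fields $(1+mt)e(t)$ forces $\chi(r)=r$, so only multiples of $t^2$ give nonexpansive resolvents.

## 4. The Douglas–Rachford algorithm

Let $f,g\in\Gamma(\mathbb H)$, $\lambda>0$ and $T=R_{\lambda f}R_{\lambda g}$. Starting from any $x_1\in\mathbb H$, define
$$y_n=J_{\lambda g}x_n,\qquad z_n=J_{\lambda f}R_{\lambda g}x_n,\qquad x_{n+1}=\frac12x_n\oplus\frac12Tx_n.\tag{8}$$
We call $\{y_n\}$ and $\{z_n\}$ the *shadow sequences*. The penalized objective is
$$P(y,z)=g(y)+f(z)+\frac1\lambda d(y,z).$$

In the proofs we replace $f,g$ by $\lambda f,\lambda g$, and so assume that $\lambda=1$. We write
$$x_n'=R_gx_n,\qquad x_n''=Tx_n,\qquad s_n=d(x_n,x_n''),\qquad\sigma_n=\cosh(s_n/2),$$
$$C_n=B(x_n',y_n),\qquad C_n'=B(x_n',z_n).$$
By (3),
$$x_n+x_n'=2C_ny_n,\qquad x_n'+x_n''=2C_n'z_n,\qquad x_n+x_n''=2\sigma_nx_{n+1}.\tag{9}$$
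By Theorem 3.3 and the convexity of $d$, the mapping $x\mapsto\frac12x\oplus\frac12Tx$ is nonexpansive. Hence $s_n=2d(x_n,x_{n+1})$ is nonincreasing. The convexity of $d$ also gives $d(y_n,z_n)\le s_n/2$.

**Lemma 4.1.** *Let $\lambda=1$.*

(i) *The fixed points of $T$ are the points $p=(y+v)/\sqrt{1-|v|^2}$ with $v\in\partial g(y)$, $-v\in\partial f(y)$ and $|v|<1$. For such a point, $J_gp=y$ and $(y,y)$ minimizes $P$.*

(ii) *Suppose that $(\bar y,\bar z)$ minimizes $P$ and $\mathcal F(T)=\emptyset$. Then there are a unit speed geodesic line $\gamma$ and numbers $\alpha_0\le\beta_0$ such that*
$$\gamma(\alpha_0)=\bar y,\quad\gamma(\beta_0)=\bar z,\quad\gamma'(\alpha_0)\in\partial g(\bar y),\quad-\gamma'(\beta_0)\in\partial f(\bar z).$$

*Proof.* We have $Tp=p$ if and only if $J_fR_gp=J_gp$. The description in (i) therefore follows from Theorem 3.3. For all $y',z'$,
$$g(y')+f(z')\ge g(y)+f(y)+\langle v,\log_yy'-\log_yz'\rangle\ge P(y,y)-d(y',z'),$$
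which completes the proof of (i).

If $\bar y\ne\bar z$, then (ii) follows by applying (2) to $d(\cdot,\bar z)$ and $d(\bar y,\cdot)$. Suppose that $\bar y=\bar z=o$. Let $K_g^0$ be the cone of all $(u,\tau)\in T_o\mathbb H\times\mathbb R$ such that
$$g(\exp_o\varepsilon u)\le g(o)+\varepsilon\tau$$
for some $\varepsilon>0$. By convexity, this inequality then holds for all smaller $\varepsilon$.

Given $(u_1,\tau_1),(u_2,\tau_2)\in K^0_g$, let $m_\varepsilon$ be the midpoint of $\exp_o\varepsilon u_1$ and $\exp_o\varepsilon u_2$. For small $\varepsilon$, the pair $(\varepsilon^{-1}\log_om_\varepsilon,\frac12(\tau_1+\tau_2))$ belongs to $K_g^0$. Its first component tends to $\frac12(u_1+u_2)$. Hence the closure $K_g$ of $K^0_g$ is a convex cone. Define $K_f$ in the same way.

Let $(u,\tau)\in K_g^0$ and $(u',\tau')\in K_f^0$. Dividing $P(\exp_o\varepsilon u,\exp_o\varepsilon u')-P(o,o)\ge0$ by $\varepsilon$ and letting $\varepsilon\downarrow0$, we get
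$$\tau+\tau'+|u-u'|\ge0.$$
This inequality extends to $K_g$ and $K_f$. Thus the convex cone of all pairs $(u-u',\tau+\tau')$ is disjoint from the open convex cone $\{(u,\tau)\mid\tau<-|u|\}$. By separation, there is $v\in T_o\mathbb H$ with $|v|\le1$ such that $\tau+\tau'\ge\langle v,u-u'\rangle$ on $K_g\times K_f$.

Taking one of the two pairs to be zero gives $v\in\partial g(o)$ and $-v\in\partial f(o)$. By (i), we have $|v|=1$. Take the line with $\gamma(0)=o$ and $\gamma'(0)=v$, and put $\alpha_0=\beta_0=0$. □

**Lemma 4.2.** *Let $\lambda=1$ and suppose that $s_n\to0$. Every bounded subsequence of $\{x_n\}$ has a further subsequence along which, weakly in $V$,*
$$x_n\rightharpoonup\mu p,\qquad x_n'\rightharpoonup\mu R_gp,\qquad x_n''\rightharpoonup\mu p$$
*for some $\mu\ge1$ and $p\in\mathcal F(T)$.*

*Proof.* The set $\{\mu p\mid\mu\ge1,\ p\in\mathbb H\}=\{x\mid x_0\ge(1+\|\hat x\|^2)^{1/2}\}$ is closed and convex. We may therefore assume that $x_n\rightharpoonup\mu p$ and $x_n'\rightharpoonup\mu'p'$ with $\mu,\mu'\ge1$ and $p,p'\in\mathbb H$. Since $s_n\to0$, we also have $x_n''\rightharpoonup\mu p$.

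Theorem 3.3 gives $B(x_n',R_gp)\le B(x_n,p)$ and $B(x_n'',R_fp')\le B(x_n',p')$. In the limit,
$$\mu'B(p',R_gp)\le\mu,\qquad\mu B(p,R_fp')\le\mu'.$$
Since $B\ge1$ on $\mathbb H\times\mathbb H$, with equality only on the diagonal, we obtain $\mu=\mu'$, $p'=R_gp$ and $p=R_fp'$. □

We first show that the shadow sequences detect the existence of a solution.

**Theorem 4.3.** *Let $f,g\in\Gamma(\mathbb H)$ and $\lambda>0$. If the sequence $\{y_n\}$ in* (8) *is bounded, then $P$ has a minimizer.*

*Proof.* The sequence $\{z_n\}$ is also bounded. If $\{x_n\}$ is bounded, then $T$ has a fixed point by Lemma 2.2, and Lemma 4.1(i) applies.

Suppose that $\{x_n\}$ is unbounded, and fix $o\in\mathbb H$. We restrict attention to the infinitely many indices $n$ with $d(o,x_{n+1})>\max_{k\le n}d(o,x_k)$. Along them, $C_n\to\infty$. By the convexity of $d(o,\cdot)$, we also have $d(o,x_n'')>d(o,x_n)$.

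Put $\ell_n=d(y_n,z_n)$ and $\rho_n=C_n'/C_n\in[e^{-\ell_n},e^{\ell_n}]$. Passing to a subsequence, assume that $\ell_n\to\ell$ and $\rho_n\to\rho$. By (9), we have $x_n''-x_n=2(C_n'z_n-C_ny_n)$. Evaluating $B$ on this vector and itself gives
$$2-2\cosh s_n=4C_nC_n'(\rho_n+\rho_n^{-1}-2\cosh\ell_n).$$
Hence $\rho=e^{\pm\ell}$. Moreover, $B(o,x_n''-x_n)>0$. If $L$ is a bound for $d(o,y_n)$, it follows that
$$\rho_n>\frac{B(o,y_n)}{B(o,z_n)}\ge\frac1{\cosh\ell_n+\tanh L\sinh\ell_n}.$$
This excludes $\rho=e^{-\ell}$ when $\ell>0$. Therefore $\rho=e^\ell$.

By Theorem 3.3 and (9),
$$v_n=y_n-x_n'/C_n\in\partial g(y_n),\qquad w_n=x_n'/C_n'-z_n\in\partial f(z_n),$$
and both vectors have norm less than $1$. We claim that, for fixed $y,z\in\mathbb H$,
$$\langle v_n,\log_{y_n}y\rangle+\langle w_n,\log_{z_n}z\rangle+d(y,z)\ge\ell_n-o(1).\tag{10}$$

Suppose first that $\ell>0$. Then
$$\langle v_n,z_n\rangle=\rho_n-\cosh\ell_n\to\sinh\ell,\qquad\langle w_n,y_n\rangle=\cosh\ell_n-\rho_n^{-1}\to\sinh\ell.$$
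Thus $v_n$ differs by $o(1)$ from the unit vector at $y_n$ pointing to $z_n$. Likewise, $w_n$ differs by $o(1)$ from the unit vector at $z_n$ pointing to $y_n$. These two unit vectors form the negative gradient of the convex function $d$ at $(y_n,z_n)$, so (10) follows.

If $\ell=0$, then in $V$ we have
$$v_n+w_n=y_n-z_n+(1-\rho_n)(z_n+w_n)\to0,\qquad\log_{z_n}z-\log_{y_n}z\to0.$$
The sum of the two inner products in (10) is then $\langle v_n,\log_{y_n}y-\log_{y_n}z\rangle+o(1)$. This is at least $-d(y,z)-o(1)$, so (10) holds again.

Adding the two subgradient inequalities to (10), we get $\limsup P(y_n,z_n)\le P(y,z)$ along the subsequence, for all $y,z$. Thus $P$ has a bounded minimizing sequence in $\mathbb H\times\mathbb H$, and Lemma 2.2 gives the conclusion. □

The main theorem gives the converse and identifies the limit.

**Theorem 4.4.** *Let $f,g\in\Gamma(\mathbb H)$ and $\lambda>0$, and suppose that $P$ has a minimizer. Then the sequences* (8) *satisfy the following.*

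(i) *If $\mathcal F(T)\ne\emptyset$, then $\{x_n\}$ is $\Delta$-convergent to a fixed point of $T$. Both shadow sequences are $\Delta$-convergent to the same point $\bar y$, the pair $(\bar y,\bar y)$ minimizes $P$, and $\bar y$ minimizes $f+g$. For every $p\in\mathcal F(T)$,*
$$\log\cosh d(y_n,z_n)\le\frac1n\log\cosh d(x_1,p).$$

(ii) *If $\mathcal F(T)=\emptyset$, then $d(x_1,x_n)\to\infty$, and $(y_n,z_n)$ converges strongly to a minimizer of $P$.*

*Proof.* We first show (i). For $p\in\mathcal F(T)$, Theorem 3.3 and (9) give
$$B(x_{n+1},p)\le B(x_n,p)/\sigma_n.$$
Hence $\{x_n\}$ is bounded, $B(x_n,p)$ converges, and $\sigma_n^n\le\sigma_1\cdots\sigma_n\le B(x_1,p)$. This proves the stated estimate and shows that $s_n\to0$.

Let $\mu p$ and $\tilde\mu\tilde p$ be two weak limits provided by Lemma 4.2. The convergence of $B(x_n,p)$ and $B(x_n,\tilde p)$ gives
$$\mu=\tilde\mu B(p,\tilde p),\qquad\tilde\mu=\mu B(p,\tilde p).$$
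Thus $p=\tilde p$ and $\mu=\tilde\mu$, so the limits in Lemma 4.2 hold for the whole sequence.

By (9), both $2C_ny_n$ and $2C_n'z_n$ converge weakly to $\mu(p+R_gp)$, which is a positive multiple of $\bar y=J_gp$. Lemmas 2.3 and 4.1(i) now give (i). Here $\bar y$ minimizes $f+g$ because $P(y,y)=f(y)+g(y)$.

We next show (ii). Take $\gamma,\alpha_0,\beta_0$ from Lemma 4.1(ii), and let $\xi,\eta$ be as in (4). Put
$$I_g=\{t\mid\gamma(t)\in\operatorname{argmin}(g+h_\xi)\},\qquad I_f=\{t\mid\gamma(t)\in\operatorname{argmin}(f+h_\eta)\}.$$
These sets are closed. By (2), they are characterized by $\gamma'(t)\in\partial g(\gamma(t))$ and $-\gamma'(t)\in\partial f(\gamma(t))$, respectively. In particular, $\alpha_0\in I_g$ and $\beta_0\in I_f$.

The function $g(\gamma(t))-t$ is constant on $I_g$, and $f(\gamma(t))+t$ is constant on $I_f$. Since $f$ and $g$ are bounded below, the numbers
$$\alpha=\min I_g,\qquad\beta=\max I_f,\qquad\delta=\beta-\alpha\ge0$$
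are finite. Moreover, $P(\gamma(\alpha),\gamma(\beta))=P(\gamma(\alpha_0),\gamma(\beta_0))=\min P$. We shall prove that $y_n\to\gamma(\alpha)$ and $z_n\to\gamma(\beta)$.

*Step 1: the governing sequence tends to the boundary.* Write
$$x_n=a_n\xi+b_n\eta+u_n,$$
where $u_n$ is orthogonal to $\xi$ and $\eta$. Then
$$2a_n=B(x_n,\eta),\qquad2b_n=B(x_n,\xi),\qquad4a_nb_n=1+|u_n|^2.$$
Use primes for the coordinates of $x_n'$ and $x_n''$. Apply (7) to $g$ at $\gamma(\alpha)$ and to $f$ at $\gamma(\beta)$. By (4), we obtain $a_n'\le e^{2\alpha}b_n$ and $b_n''\le e^{-2\beta}a_n'$. Together with (9), this gives
$$\theta_n:=\frac{b_n''}{b_n}\le e^{-2\delta},\qquad b_{n+1}\le\frac{b_n}{\sigma_n}.\tag{11}$$
In particular, $b_n$, $a_n'$ and $b_n''$ are bounded.

Suppose that $\{x_n\}$ had a bounded subsequence. Then the nonincreasing sequence $\{b_n\}$ would have a positive limit, and (11) would give $s_n\to0$. Lemma 4.2 would then yield a fixed point of $T$. Hence $d(x_1,x_n)\to\infty$.

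Since $s_n\le s_1$, also $d(x_1,x_n'')\to\infty$. Since $R_f$ is nonexpansive and $x_n''=R_fx_n'$, also $d(x_1,x_n')\to\infty$. As $B(x_n,\gamma(0))=a_n+b_n$, and similarly for the primed points, we conclude that $a_n,b_n',a_n''\to\infty$. Consequently, in the norm of $V$,
$$x_n/a_n\to\xi,\qquad x_n'/b_n'\to\eta,\qquad x_n''/a_n''\to\xi.\tag{12}$$

*Step 2: the shadows approach $\gamma$.* Define $t_n,t_n'$ by
$$e^{2t_n}=a_n/b_n',\qquad e^{2t_n'}=a_n''/b_n'.$$
We have $2C_n^2=1+B(x_n,x_n')$ and $2(C_n')^2=1+B(x_n',x_n'')$. Thus (12) gives
$$C_n^2=(1+o(1))a_nb_n',\qquad(C_n')^2=(1+o(1))a_n''b_n'.$$
The definition of $y_n$ implies
$$g(y_n)+\log C_n\le g(\gamma(\alpha))+\log B(\gamma(\alpha),x_n).$$
Since $g$ is bounded below, $C_n=O(a_n)$, and hence $b_n'=O(a_n)$. In the same way, $C_n'=O(b_n')$, and hence $a_n''=O(b_n')$. Since $h_\eta$ is 1-Lipschitz,
$$2|t_n'-t_n|=|\log(a_n''/a_n)|\le s_n.\tag{13}$$
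It follows that $\{t_n\}$ and $\{t_n'\}$ are bounded. By (9) and (12),
$$d(y_n,\gamma(t_n))\to0,\qquad d(z_n,\gamma(t_n'))\to0.$$

Suppose that $t_n\to t$ along a subsequence. For every $y\in\mathbb H$,
$$g(y_n)+\log B(y_n,x_n/a_n)\le g(y)+\log B(y,x_n/a_n).$$
By (12) and lower semicontinuity, $\gamma(t)$ minimizes $g+h_\xi$, so $t\in I_g$. The same argument applies to $f$. Therefore
$$\liminf t_n\ge\alpha,\qquad\limsup t_n'\le\beta.\tag{14}$$
It remains to prove that $t_n'-t_n\to\delta$.

*Step 3: $s_n\to2\delta$.* Since $h_\xi$ is 1-Lipschitz, (11) gives $s_n\ge2\delta$. By (14), we have $\limsup a_n''/a_n\le e^{2\delta}$. Hence (9) and (11) imply
$$\frac{a_{n+1}b_{n+1}}{a_nb_n}=\frac{(1+a_n''/a_n)(1+\theta_n)}{4\sigma_n^2}\le\frac{\cosh^2\delta+o(1)}{\cosh^2(s_n/2)}.$$
If $\lim s_n>2\delta$, then $a_nb_n\to0$, contrary to $4a_nb_n\ge1$. Thus $s_n\to2\delta$.

*Step 4: conclusion.* If $\delta=0$, then (13) gives $t_n'-t_n\to0$. Suppose that $\delta>0$. Expanding $B(x_n,x_n'')$ in coordinates, we find
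$$\cosh s_n=\frac{\theta_n+\theta_n^{-1}}2+\frac{|u_n''-\theta_nu_n|^2}{2\theta_n}.$$
The first term on the right is at least $\cosh2\delta$, by (11). Step 3 therefore gives $\theta_n\to e^{-2\delta}$ and $u_n''-\theta_nu_n\to0$. By (9),
$$u_{n+1}=\frac{1+\theta_n}{2\sigma_n}u_n+o(1),$$
and the coefficient of $u_n$ tends to $e^{-\delta}<1$. Hence $u_n\to0$ and $u_n''\to0$. Finally,
$$e^{2(t_n'-t_n)}=\frac{a_n''}{a_n}=\frac{1+|u_n''|^2}{\theta_n(1+|u_n|^2)}\to e^{2\delta}.$$
In both cases, (14) now yields $t_n\to\alpha$ and $t_n'\to\beta$. □

Theorems 4.3 and 4.4 have the following consequences.

**Corollary 4.5.** *Let $f,g\in\Gamma(\mathbb H)$ and $\lambda>0$, and consider the sequences* (8).

(i) *Suppose that $v\in\partial g(y)$ and $-v\in\partial f(y)$ for some $y$ and $v$ with $\lambda|v|<1$. Then both shadow sequences are $\Delta$-convergent to the same minimizer of $f+g$.*

(ii) *Suppose that $f$ or $g$ is $L$-Lipschitz and $\lambda L<1$. Then $\{y_n\}$ is bounded if and only if $f+g$ has a minimizer. In that case, $\{y_n\}$ is $\Delta$-convergent to a minimizer of $f+g$.*

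(iii) *Suppose that $f$ and $g$ are the indicator functions of disjoint nonempty closed convex sets whose distance is attained. Then $(y_n,z_n)$ converges strongly to a pair realizing this distance.*

*Proof.* Part (i) follows from Lemma 4.1(i), applied to $\lambda f$ and $\lambda g$, and Theorem 4.4(i).

For (ii), suppose, for instance, that $g$ is $L$-Lipschitz. Then
$$P(y,z)\ge(f+g)(z)+(\lambda^{-1}-L)d(y,z).$$
The minimizers of $P$ are therefore exactly the pairs $(z,z)$ with $z\in\operatorname{argmin}(f+g)$, and Theorems 4.3 and 4.4 apply.

In (iii), Lemma 4.1(i) shows that $\mathcal F(T)=\emptyset$, so Theorem 4.4(ii) applies. □

In (iii), the resolvents are metric projections for every $\varphi$, so the result concerns the usual averaged alternating reflections of [8].

We close with a form that does not distinguish between zero and negative curvature. For $\kappa\le0$, let $X_\kappa$ be a real Hilbert space if $\kappa=0$, and $\mathbb H$ with the metric $d/\sqrt{-\kappa}$ if $\kappa<0$. Put
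$$\varphi_\kappa(t)=\begin{cases}\dfrac{t^2}2&(\kappa=0);\\[2mm]\dfrac1{-\kappa}\log\cosh(\sqrt{-\kappa}\,t)&(\kappa<0).\end{cases}$$
By Theorem 3.5(iii), in dimension at least two this is, up to a factor, the only perturbation function for which all reflected resolvents on $X_\kappa$ are nonexpansive. Rescaling Corollary 4.5(i) and combining it with Theorem 1.2 gives the following result.

**Theorem 4.6.** *Let $\kappa\le0$, $f,g\in\Gamma(X_\kappa)$ and $\lambda>0$. Suppose that $v\in\partial g(y)$ and $-v\in\partial f(y)$ for some $y$ and $v$ with $\lambda\sqrt{-\kappa}\,|v|<1$. If $x_1\in X_\kappa$ and*
$$x_{n+1}=\frac12x_n\oplus\frac12R^{\varphi_\kappa}_{\lambda f}R^{\varphi_\kappa}_{\lambda g}x_n,$$
*then $\{J^{\varphi_\kappa}_{\lambda g}x_n\}$ is $\Delta$-convergent to a minimizer of $f+g$.*
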